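# Three Points Suffice: Lower Bounds for Online TSP with Multiple Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online TSP on the uniform metric, $n$ points arrive one at a time and are written irrevocably into an array of $n$ cells. The cost is the number of unequal neighbors. Given $h$ predictors, Bercea *et al.* [ESA 2026] showed how to stay within a factor $O(h)$ of the best one deterministically, and within $O(\log h)$ using randomization. They asked whether these factors are tight. We prove that both are, already on three points, when $n$ is sufficiently large in terms of $h$.

For every fixed number $k\ge3$ of points, we also determine the dependence on all other parameters. If the best of $h\ge2$ predictors has cost at most $C$, where $C\ge3$, then the optimal worst-case cost is

$$\Theta\left(\min\left\{hC,\ \frac{\log n}{\log\left(2+\frac{\log n}{C+\log h}\right)}\right\}\right)$$

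for deterministic algorithms, and $\Theta(\min\{C+\log h,\log n\})$ for randomized algorithms against an oblivious adversary. Finally, we exhibit a threshold for fixed $k\ge3$ and large $n$. The deterministic cost is $\Theta(\log h)$ if some predictor is promised to be optimal, but $\Theta(h)$ if it may exceed the optimum by one.

**Keywords and phrases** Online TSP, online sorting, multiple predictions, lower bounds

## 1 Introduction

In *online TSP*, points $x_1,\dots,x_n$ of a metric space are revealed in order. Each must be assigned to an empty cell of an array $A[1\dots n]$ before the next one is seen, and it is never moved. The cost is the total distance between neighboring entries. The problem was defined by Abrahamsen *et al.* [2], generalizing the online sorting problem of Aamand *et al.* [1].

We study the *uniform metric*, in which distinct points are at distance 1. The offline optimum $c_{\rm opt}$ is then the number of distinct input points minus one. The optimal competitive ratio is $\Theta(\log n)$, and it is attained deterministically [2, Theorem 3].

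Bercea, Brodal, Iacono, Kozma and Panigrahi [6] added predictions to this problem. Together with $x_t$, the algorithm receives a suggested cell from each of $h$ *predictors*. The suggestions of any one predictor form a permutation of $[n]$, so every predictor builds an array of its own. Let $\hat c$ be the smallest cost among these $h$ arrays. An algorithm is *$\alpha$-consistent* if its expected cost is at most $\alpha\hat c$.

Theorem 5 of [6] gives a deterministic $O(h)$-consistent algorithm and a randomized $O(\log h)$-consistent algorithm for the uniform metric. The first open question of that paper is whether these bounds are tight.

There is reason to hope for a better deterministic bound. The usual linear lower bounds for choosing among $h$ strategies let the adversary penalize any one strategy while sparing the rest. On three points there are only three possible requests, and one might expect a majority or median rule to achieve $O(\log h)$. We show that such a rule does work if one predictor is optimal. If the best predictor may pay just one unit more, no deterministic rule works.

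### 1.1 Our Results

Logarithms are to base 2. Our first result shows that the deterministic bound of [6] is optimal as a function of $h$.

▶ **Theorem 1.** *Let $h\ge2$ and $n\ge h^{9h}$. For every deterministic algorithm with $h$ predictors, there is an instance of length $n$ on the uniform metric with three points such that $c_{\rm opt}=2$, $\hat c\le3$, and the algorithm has cost at least $h+1$.*

The $\Omega(h)$ bound on consistency carries over to every metric space with at least three points, with a constant depending on the distances among three of them. For instance, it applies to online sorting of values from $\{0,1,2\}$. It also shows that an algorithm using at most $\beta$ random bits has expected cost at least $(h+1)/2^\beta$ on some such instance. Hence $O(\log h)$-consistency requires $\log h-\log\log h-O(1)$ random bits.

We next determine how the cost depends on $n$ and on the quality of the best predictor. Let $\mathrm{Det}_k(n,h,C)$ be the smallest worst-case cost of a deterministic algorithm over instances with $\hat c\le C$ on the uniform metric with $k$ points. Define $\mathrm{Rand}_k(n,h,C)$ in the same way for expected cost against an oblivious adversary. In Theorems 2–4, the hidden constants depend only on $k$.

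▶ **Theorem 2.** *Fix $k\ge3$. For all $n,h\ge2$ and $C\ge3$,*

$$\mathrm{Det}_k(n,h,C)=\Theta\left(\min\left\{hC,\ \frac{\log n}{\log\left(2+\frac{\log n}{C+\log h}\right)}\right\}\right).$$

*The upper bound is achieved without knowledge of $C$.*

For large $n$ the bound is $\Theta(hC)$. This excludes a deterministic guarantee of the form $o(h)\cdot\hat c+f(h)$, for any function $f$. In the other direction, the theorem improves on the algorithms of [2, 6] for fixed $k$. With $h=\Theta(\log n)$ and $C=O(1)$, both of them guarantee $O(\log n)$, whereas the optimal cost is $\Theta(\log n/\log\log n)$.

With randomization, the price of having $h$ predictors is additive.

▶ **Theorem 3.** *Fix $k\ge3$. For all $n,h\ge2$ and $C\ge3$,*

$$\mathrm{Rand}_k(n,h,C)=\Theta(\min\{C+\log h,\ \log n\}).$$

Taking $k=C=3$ and using the upper bounds of [2, 6], we find that the optimal randomized consistency is $\Theta(\log\min\{h,n\})$ also when the number of points is unrestricted.

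Our last result shows that the unit of slack between $\hat c$ and $c_{\rm opt}$ in Theorem 1 is necessary.

▶ **Theorem 4.** *Fix $k\ge3$ and let $n,h\ge2$. Over instances with $\hat c=c_{\rm opt}$ on the uniform metric with $k$ points, the optimal worst-case cost is $\Theta(\log\min\{h,n\})$, for both deterministic and randomized algorithms.*

**Our Techniques.** A gap between two points can absorb copies of either one for free. We therefore view the empty cells as *pools*, each shared by two points. On three points, a player can shift capacity between pools at no cost, through its choice of which pool serves each request.

The adversary of Theorem 1 moves all predictors from one allocation to another, one predictor at a time. The order of the requests forces anyone making this move to pass through a vulnerable intermediate allocation. If the algorithm starts to move, the adversary attacks it and harms only the predictor currently in transit. If the algorithm stays behind, the adversary attacks after all predictors have left.

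The algorithm can defend itself by moving a little with each predictor. The adversary must then use up almost all remaining space before an attack succeeds. This tradeoff produces the denominator in Theorem 2, and our matching algorithm follows a weighted average of the predictors. For Theorem 4, the pools of an optimal predictor form a path, which lets us follow quantiles instead of averages.

### 1.2 Related Work

Without predictions, the competitive ratio of online TSP is $\Theta(\sqrt n)$ on the line [1, 2] and on general metrics [7]. It becomes polylogarithmic with a constant fraction of extra cells [5]. For a single predictor on these metrics, Bercea *et al.* [6] found the tradeoff between consistency and robustness. Olson [13] removed their assumption that $c_{\rm opt}$ is known. We are not aware of earlier lower bounds in terms of $h$ for the uniform metric.

Combining online algorithms is a classical subject [4, 8], and [3] gives a recent treatment with predictors. Linear deterministic and logarithmic randomized bounds are familiar from uniform metrical task systems [9], where a task can penalize any chosen state.

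Several of our tools come from earlier work:

- Section 2 builds on the condensed and virtual arrays of [6] and the "friendly cells" of [2].
- The weights in Section 4 are those of the weighted majority algorithm [12].
- Given Section 2, Theorem 3 follows from known ideas. The upper bound uses the shrinking dartboard rule [11] (see also [8]), and the lower bound truncates an input distribution like that of [2].
- Moving one predictor at a time is reminiscent of chain arguments for fault-tolerant agreement [10].

**Organization.** Section 2 introduces the pool game. Section 3 proves Theorem 1 and the lower bound of Theorem 2, and Section 4 gives the matching algorithm. Sections 5 and 6 prove Theorems 3 and 4. Section 7 lists the remaining questions.

## 2 Online TSP as a Game with Pools

Let the points be $1,\dots,k$, and put $p=\binom k2$. The *pool game* has one pool for each two-element set $e\subseteq[k]$. A *state* assigns a nonnegative integer $y_e$ to every pool, and these integers sum to the number of unserved requests. The player serves a request for $a$ by choosing a pool $e\ni a$ with $y_e>0$ and decrementing $y_e$.

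At any time, including after seeing a request and before serving it, the player may *reset* to any state with the same sum. Choosing the initial state counts as a reset.

In a partially filled array, the *guards* of an empty cell are the points in the nearest occupied cells to its left and right, where these exist. The *condensed cost* is the cost of the sequence obtained by deleting the empty cells. An insertion never lowers the condensed cost. Call an insertion *paid* if it is the first one or if it raises the condensed cost. Every unpaid insertion writes a point into a cell that has this point as a guard.

▶ **Lemma 5.** *The following conversions can be made online and deterministically.*

*(a) A play with $s$ resets yields a placement of cost at most $4ps$.*

*(b) A placement of cost $c$ yields a play that resets exactly at the paid insertions, and hence at most $c+1$ times.*

**Proof.** (a) At each reset, list the empty cells from left to right. Cut the list into consecutive segments, one of length $y_e$ for each pool $e$. When pool $\{a,a'\}$ with $a<a'$ serves $a$, use the leftmost empty cell of its segment. When it serves $a'$, use the rightmost one.

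Let $A_i$ be the final array restricted to the cells that were empty at the $i$-th reset, and let $A_{s+1}$ be empty. Then $A_i$ arises from $A_{i+1}$ by inserting at most $2p$ blocks of equal points. Each block adds at most 2 to the cost, and $A_1$ is the whole array.

(b) We label each empty cell with a pool containing its guards, and let $y_e$ count the cells labeled $e$. At an unpaid insertion of $a$, the label of the chosen cell contains $a$, and that pool serves the request. No cell acquires a new point as a guard, so all labels remain valid.

At a paid insertion of $a$, we reset. The chosen cell gets a label containing $a$, and that pool serves the request. Every other empty cell gets a label containing the guards it has after the insertion. ◀

We may thus treat both algorithms and predictors as players of the pool game. For the rest of the paper, write

$$L=\log n,\qquad \Phi(x)=\frac{L}{\log(2+L/x)}\quad(x>0).$$

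The function $\Phi$ is increasing and at most $L$. It satisfies $\Phi(2x)\le2\Phi(x)$, since $2+L/x\le(2+L/(2x))^2$. The bound in Theorem 2 is $\min\{hC,\Phi(C+\log h)\}$.

## 3 Lower Bound for Deterministic Algorithms

It suffices to consider $k=3$. We name each pool after the point that it *cannot* serve. A state is then a triple $(y_1,y_2,y_3)$, and a request for $a$ decrements a coordinate other than $a$.

Fix a deterministic algorithm, and let $y$ denote the current state of its play under Lemma 5(b). The adversary chooses the requests and the predictors' moves while observing $y$. Since the algorithm is deterministic, this process defines a fixed instance. The instance consists of *stages* of the following kind.

▶ **Lemma 6** (One Stage). *Let $T\ge2$ and $m\ge1$ be integers, and put $M=32T^2m$. Suppose that $3M$ requests remain and that every predictor is in state $(M,M,M)$. Partition the predictors into groups $G_1,\dots,G_T$, some possibly empty. The adversary can issue $3M-3m$ requests such that:*

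1. *the algorithm resets at least once;*
2. *every predictor ends in state $(m,m,m)$;*
3. *no predictor resets, except those in at most one group, which reset at most four times each.*

We say that the predictors in this group are *sacrificed*.

**Proof.** Put $u=16Tm$. The adversary first brings all unsacrificed predictors to a common state $z$, and then attacks. If $|y_a-M|>4m$ for some $a$ at the start, it sets $z=(M,M,M)$ and goes directly to the attack. Otherwise it proceeds as follows.

**Crossing.** There are up to $T$ rounds. Round $i$ consists of two batches, served as shown.

| Batch | Group $G_i$ uses | All other groups use |
|---|---|---|
| $u$ requests for point 1 | pool 2 | pool 3 |
| $u$ requests for point 2 | pool 3 | pool 1 |

After either batch of round $i$, every predictor outside $G_i$ has exactly $M-iu$ in pool 3. After each batch, the adversary tests whether

$$|y_3-(M-iu)|\le4m. \tag{1}$$

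If all $2T$ tests pass, no group is sacrificed, and all predictors finish in the state

$$z=(M-(T-1)u,\ M-u,\ M-Tu).$$

**Merging.** If a test fails in round $i$, the crossing stops and $G_i$ is sacrificed. Let $d$ be the number of requests for point 2 in this stage so far. The other groups are in the states

$$\begin{aligned}&(M-d+u,\ M-u,\ M-iu)&&\text{for }G_1,\dots,G_{i-1},\\&(M-d,\ M,\ M-iu)&&\text{for }G_{i+1},\dots,G_T.\end{aligned}$$

The adversary now issues $u$ requests for point 3. The former groups use pool 1 and the latter use pool 2, so all of them reach

$$z=(M-d,\ M-u,\ M-iu).$$

All moves described so far are legal, because no predictor has taken more than $Tu=M/2$ from any pool. In particular, every coordinate of $z$ is at least $m$.

▷ **Claim 7.** If the algorithm has not reset in this stage, then $y_a>z_a+2m$ for some $a$.

*Proof.* The three differences $y_a-z_a$ sum to zero, so it is enough to find one whose absolute value exceeds $4m$. This is immediate if the crossing was skipped. If a test failed, then $|y_3-z_3|>4m$, because the subsequent requests for point 3 cannot change $y_3$.

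Suppose that all tests passed. Before round $i$ we have $y_3\ge M-(i-1)u-4m$, by the preceding test or, for $i=1$, by the initial check. After the first batch of round $i$, (1) gives $y_3\le M-iu+4m$. The algorithm therefore served at least $u-8m$ requests of this batch from pool 3, and at most $8m$ from pool 2. The second batch cannot use pool 2 at all. Hence $y_2\ge M-4m-8Tm$ at the end, and

$$y_2-z_2\ \ge\ u-4m-8Tm\ =\ (8T-4)m\ >\ 4m.\qquad ◁$$

**Attack.** Choose $a$ maximizing $y_a-z_a$, and let $a',a''$ be the other two points. The adversary issues $z_{a'}+z_{a''}-2m$ requests for $a$. The unsacrificed predictors serve them by reducing pools $a'$ and $a''$ to $m$ each. If the algorithm has not yet reset, Claim 7 gives

$$y_{a'}+y_{a''}<z_{a'}+z_{a''}-2m,$$

so it must reset during this batch. Finally, the adversary issues $z_a-m$ requests for $a'$, which the unsacrificed predictors serve from pool $a$. They are now in state $(m,m,m)$.

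A sacrificed predictor has three batches to serve after the failed test. Before each, it resets and moves all its capacity into a pool that serves the batch. A fourth reset brings it to $(m,m,m)$. ◀

We now concatenate stages and return to arrays.

▶ **Lemma 8.** *Let $T\ge2$ and $R\ge1$ be integers with $n\ge T^{9R}$. The adversary can build an instance with $c_{\rm opt}=2$ from $R$ stages, choosing the partition into $T$ groups anew for each stage, on which the algorithm has cost at least $R+2$. A predictor that is never sacrificed has cost 3. A predictor sacrificed $f\ge1$ times has cost at most $56f$.*

**Proof.** Put $M=(32T^2)^R\le T^{7R}$, so that $3M+4\le n$. The input starts with $1,2,3$, followed by $n-3M-3\ge1$ further copies of 1. Every predictor arranges this prefix as

$$1\ \underbrace{\square\cdots\square}_{M}\ 2\ \underbrace{\square\cdots\square}_{M}\ 3\ \underbrace{\square\cdots\square}_{M}\ 1\cdots1,$$

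where $\square$ denotes an empty cell. The three gaps are its three pools, in state $(M,M,M)$. Until its first subsequent reset, the predictor places each point in the chosen gap, next to the guard equal to that point. From that reset on, it applies Lemma 5(a) to its empty cells.

Applying Lemma 6 a total of $R$ times brings all predictors to $(1,1,1)$. The last three requests are $1,2,3$, which they serve from pools $2,3,1$, respectively.

The first three insertions of the algorithm are paid, and so is at least one in each stage. Its cost is therefore at least $R+2$.

A predictor that is never sacrificed ends with four runs, of the points $1,2,3,1$, and has cost 3. Any other predictor resets at most $4f$ times. The cells it fills from its first reset on form a sequence of cost at most $48f$, by Lemma 5(a) with $p=3$. Its other cells form four blocks of equal points, which add at most 8. ◀

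**Proof of Theorem 1.** Apply Lemma 8 with $T=h$, $R=h-1$ and singleton groups. At least one predictor is never sacrificed. ◀

**Proof of the lower bound in Theorem 2.** Write $D=\mathrm{Det}_3(n,h,C)$, and note that $D\ge1$. We first show that, for integers $T$,

$$D\ge\min\left\{\frac{TC}{56},\ \frac{L}{9\log T}\right\}\qquad\text{if }2\le T\le h, \tag{2}$$

$$D\ge\min\left\{\frac{T\log h}{8},\ \frac{L}{9\log T}\right\}\qquad\text{if }4\le T\le\sqrt h. \tag{3}$$

In each case, let $R$ be the integer part of the right-hand side. We may assume $R\ge1$. Lemma 8 then applies, and it remains to choose the groups so that $\hat c\le C$.

For (2), keep predictors $1,\dots,T$ in different groups. One of them is sacrificed $f\le R/T\le C/56$ times, so its cost is at most $\max\{3,56f\}\le C$.

For (3), distribute the predictors that have never been sacrificed as evenly as possible. If there are $g\ge T$ of them, a stage sacrifices at most $\lceil g/T\rceil\le2g/T$. Since $1-2/T\ge2^{-4/T}$ for $T\ge4$, induction shows that at least $h2^{-4i/T}\ge\sqrt h\ge T$ remain after $i\le R$ stages. Thus $\hat c\le3$.

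Now use (2) with $T=\min\{h,\lceil2+L/C\rceil\}$. Then $TC\ge\min\{hC,L\}$ and $\log T\le2\log(2+L/C)$, so

$$D=\Omega(\min\{hC,\Phi(C)\}). \tag{4}$$

Next take $T=\lceil4+L/\log h\rceil$. This value satisfies $T\log h\ge L+4$ and $L/\log T\ge\Phi(\log h)/3$. If $T\le\sqrt h$, then (3) gives $D=\Omega(\Phi(\log h))$. Otherwise $2+L/C\le T\log h\le T^3$, so $\Phi(C)\ge\Phi(\log h)/9$ and we can use (4). In both cases,

$$D=\Omega(\min\{hC,\Phi(\log h)\}). \tag{5}$$

The bound follows from (4) and (5), because $\Phi(C+\log h)\le2\max\{\Phi(C),\Phi(\log h)\}$. ◀

## 4 A Matching Deterministic Algorithm

Convert every predictor into a player by Lemma 5(b). Before the first request, give each of them an arbitrary state. Let $s_j$ be the number of paid insertions, and hence resets, of predictor $j$ so far. Define

$$W=\sum_{j=1}^h2^{-s_j},\qquad\lambda=1+\log(h/W),\qquad B=\hat c+2+\log h.$$

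The best predictor resets at most $\hat c+1$ times. Thus $\lambda$ is non-decreasing and stays in $[1,B]$.

**Phases.** The algorithm works in phases. Let $N$ be the number of remaining requests when a phase is due to start. If $N\le4p^2$, the algorithm serves each remaining request with a separate reset. Otherwise it computes the following quantities, which stay fixed throughout the phase:

$$w_j=\frac{2^{-s_j}}W,\qquad\tau=2+\sqrt{L/\lambda},\qquad\delta=\frac1{2p^2\tau}.$$

With $y^j$ the current state of predictor $j$, pool $e$ receives the *budget*

$$q_e=\Big\lfloor\sum_jw_jy^j_e+\delta N+2\Big\rfloor.$$

The budgets exceed the available space by $\Delta=\sum_eq_e-N$, where $0\le\Delta\le p(\delta N+2)$.

A request *spoils* the phase if, once the predictors have served it, those that have reset during the phase have total weight more than $\delta$. The algorithm serves such a request using one reset, and the phase ends.

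**Choosing a Pool.** Consider a request for $a$ that does not spoil the phase. For $e\ni a$, let $F_{a,e}$ be the $w$-weighted average number of requests for $a$ that the predictors have served from $e$ in this phase, including the current one. Let $X_{a,e}$ be the algorithm's corresponding count, excluding the current request. Since

$$\sum_{e\ni a}F_{a,e}=1+\sum_{e\ni a}X_{a,e},$$

some $e\ni a$ has $X_{a,e}<F_{a,e}$. The algorithm assigns the request to this pool.

▷ **Claim 9.** At most $q_e$ requests of the phase are assigned to pool $e$.

*Proof.* The rule maintains $X_{a,e}<F_{a,e}+1$. A predictor that has not reset in the phase has used $e$ at most $y^j_e$ times. The other predictors have total weight at most $\delta$, and each has used $e$ at most $N$ times. For $e=\{a,a'\}$ we obtain

$$X_{a,e}+X_{a',e}<F_{a,e}+F_{a',e}+2\le\sum_jw_jy_e^j+\delta N+2.$$

The left-hand side is an integer, so it is at most $q_e$. ◁

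**Fitting the Budgets.** Let $\rho_e$ be the unused budget of pool $e$. The sum of the $\rho_e$ always exceeds the number of remaining requests by $\Delta$. One pool, the *debtor*, bears this entire excess. The algorithm's state is $y_e=\rho_e-\Delta$ for the debtor, and $y_e=\rho_e$ for all other pools.

Before each request, the algorithm checks that it has a debtor with $\rho_e>\Delta$. If not, it chooses a pool with $\rho_e>\Delta$ as the new debtor and resets accordingly. If no such pool exists, the phase ends and is called *exhausted*.

This check and Claim 9 ensure that every request is assigned to a nonempty pool. Unused budgets never increase, so each pool becomes the debtor at most once per phase. A phase therefore uses at most $p+1$ resets.

▶ **Lemma 10.** *For fixed $k$, this algorithm has cost $O(\Phi(B)+B+\sqrt{LB})$.*

**Proof.** By Lemma 5(a), it suffices to count phases. After an exhausted phase, the number of remaining requests is

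$$\sum_e\rho_e-\Delta\ \le\ p\Delta\ \le\ \frac N{2\tau}+2p^2\ \le\ \max\left\{\frac N\tau,\ 4p^2\right\}.$$

Every phase has $\tau^2\ge2+L/B$. Hence there are at most $1+2\Phi(B)$ exhausted phases.

A spoiled phase multiplies $W$ by at most $1-\delta/2$, so it raises $\lambda$ by at least $\delta/2=1/(4p^2\tau)$. The number of spoiled phases that start with $\lambda\in[2^i,2^{i+1})$ is therefore at most

$$1+4p^2\,2^i\left(2+\sqrt{L/2^i}\right).$$

Summing over $0\le i\le\log B$ gives $O(p^2(B+\sqrt{LB}))$. At most one further phase is cut short by the end of the input. ◀

**Proof of the upper bound in Theorem 2.** If $B\le L$, then $B\le\sqrt{LB}=O(\Phi(B))$, because $\log(2+x)=O(\sqrt x)$ for $x\ge1$. Lemma 10 then gives cost $O(\Phi(B))$. If $B>L$, then $\Phi(B)\ge L/2$, and the algorithm of [2] has cost $O(kL)=O(\Phi(B))$. The deterministic algorithm of [6] has cost $O(hC)$.

Use these three online algorithms as the predictors in another run of the deterministic algorithm of [6]. The result is within a constant factor of the best of the three, and it does not use $C$. Since $B\le2(C+\log h)$, its cost is $O(\min\{hC,\Phi(C+\log h)\})$. ◀

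## 5 Randomized Algorithms

We now prove Theorem 3.

**Upper Bound.** Keep $s_j$ and $W$ as in Section 4. This time, update $w_j=2^{-s_j}/W$ after every reset of a predictor, processing simultaneous resets one by one. The algorithm copies the play of a predictor $J$, which is initially uniform. When a reset of the current $J$ is processed, the algorithm keeps $J$ with probability $1/2$. Otherwise it redraws $J$ from the updated distribution.

This rule maintains $\Pr[J=i]=w_i$. To see this, suppose that predictor $j$ resets, and let $w'$ be the updated distribution. The probability of holding $i$ without a redraw is $w_i$ for $i\ne j$, and $w_j/2$ for $i=j$. In both cases it equals $(1-w_j/2)w'_i$. A redraw contributes the remaining $(w_j/2)w'_i$.

The algorithm needs to reset only when a reset of its current predictor is processed. A reset of $j$ has this effect with probability $w_j$, and it multiplies $W$ by $1-w_j/2\le e^{-w_j/2}$. Since $W$ starts at $h$ and never falls below $2^{-(\hat c+1)}$, the expected number of resets is at most $2\ln(h2^{\hat c+1})$.

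By Lemma 5(a), the expected cost is $O(C+\log h)$. Combining this algorithm with that of [2], as in Section 4, gives the upper bound.

**Lower Bound.** We use three points and name the pools as in Section 3. Let $R\ge0$ be an integer with $4^R\le n$. The input starts with $n-4^R$ copies of point 1, continues with $R$ batches, and ends with one copy of point 1. A batch that starts with $N$ requests remaining consists of $3N/4$ copies of an independent, uniformly random point.

Our predictors will be deterministic online algorithms, so they reveal nothing about future batches. Fix the algorithm's random bits. At the start of a batch, either the algorithm has no state yet and must reset, or some $a$ has $y_a\ge N/3$. In the latter case it can serve at most $2N/3$ requests for $a$ without a reset. Every batch thus causes a reset with probability at least $1/3$, and the expected cost is at least $R/3-1$. By averaging, the randomized algorithm has at least this expected cost on some fixed input.

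We use two choices of predictors.

- If $3^R\le h$, assign a predictor to each of the $3^R$ possible inputs, and let any remaining predictors be duplicates. A predictor follows a sorted placement of its input for as long as the requests agree with that input, and then uses the leftmost empty cell. This gives $\hat c=c_{\rm opt}\le2$.
- If $R\le C-1$, let every predictor fill the array from left to right. This gives $\hat c\le R+1\le C$.

Take the largest admissible $R$ in each case, and note that any input with two distinct points forces cost at least 1. We obtain the bounds $\Omega(\log\min\{h,n\})$ and $\Omega(\min\{C,\log n\})$, respectively. Together they complete the proof of Theorem 3. The first choice also proves the lower bound of Theorem 4.

## 6 Online TSP with an Optimal Predictor

It remains to give a deterministic algorithm of cost $O(\log h)$ for fixed $k$ when $\hat c=c_{\rm opt}$. Combining it with the algorithm of [2] then proves Theorem 4.

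Call a predictor *alive* if each point seen so far forms a single run in its condensed array. An optimal predictor is always alive, and a dead predictor stays dead. The algorithm plays the pool game. While only one distinct point has appeared, it keeps all capacity in a pool containing that point. It serves the first copy of a second point using a reset, and then works in phases.

**Starting a Phase.** Suppose that $\ell\ge2$ distinct points have appeared. Choose the most common left-to-right order of runs among the alive predictors, and rename the points $1,\dots,\ell$ in that order. Let $H$ be the set of alive predictors with this order. It contains at least a $1/k!$ fraction of the alive predictors, and it stays fixed during the phase.

For $j\in H$ and $1<a<\ell$, let $z^j_a$ count the empty cells to the left of the cell where $j$ placed its first copy of $a$. Put $z^j_1=0$, and let $z^j_\ell$ be the total number of empty cells. While $j$ is alive, we have $z^j_1\le\dots\le z^j_\ell$, and a request for $a\in[\ell]$ changes $z^j$ as follows:

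> $(*)$ Coordinates before $a$ are unchanged, and coordinates after $a$ decrease by one. Coordinate $a$ decreases by zero or one. It is unchanged if $a=1$, and it decreases if $a=\ell$.

From the request at which $j$ dies, we update $z^j$ formally according to $(*)$, decreasing coordinate $a$ only if $a=\ell$. Thus all vectors obey $(*)$, and a vector that is not non-decreasing belongs to a dead predictor.

**Following Quantiles.** Put $r_a=\lceil a|H|/\ell\rceil$, and let $z_a$ be the $r_a$-th smallest of the values $z^j_a$, $j\in H$. At the start of the phase $z$ is non-decreasing, since the ranks $r_a$ and all vectors $z^j$ are non-decreasing. The algorithm resets to the state

$$y_{\{a,a+1\}}=z_{a+1}-z_a\qquad(1\le a<\ell),$$

with all other pools empty.

If every entry of an integer list decreases by zero or one, so does each of its order statistics. Consequently $z$ also obeys $(*)$. A request for $a$ therefore decrements exactly one of the pools $\{a-1,a\}$ and $\{a,a+1\}$. This is a legal move provided that $z$ remains non-decreasing.

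The phase ends when a new point appears, or when an update produces $z_a>z_{a+1}$ for some $a$. The algorithm serves that request using one more reset.

▷ **Claim 11.** If $z_a>z_{a+1}$, then at least $|H|/\ell$ predictors of $H$ are dead.

*Proof.* At least $|H|-r_a+1$ predictors satisfy $z^j_a\ge z_a$, and at least $r_{a+1}$ satisfy $z^j_{a+1}\le z_{a+1}$. Hence at least $r_{a+1}-r_a+1\ge|H|/\ell$ satisfy both. Each of these has $z^j_a>z^j_{a+1}$ and is dead. ◁

At most $k$ phases end with a new point or with the end of the input. By Claim 11, every other phase multiplies the number of alive predictors by at most $1-1/(k\cdot k!)$. One predictor always survives, so there are at most $k\cdot k!\cdot\ln h$ such phases. Each phase uses at most two resets, and Lemma 5(a) completes the proof of Theorem 4.

## 7 Closing Remarks

Both bounds of Bercea *et al.* for multiple predictions are optimal as functions of $h$, and three points suffice to show it. Two questions remain when the number of points is allowed to grow.

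First, the deterministic consistency then lies between $\Omega(\min\{h,\Phi(\log h)\})$ and $O(\min\{h,\log n\})$. These bounds agree for $h=O(\log n/\log\log n)$ and for $h\ge n^{\Omega(1)}$. Elsewhere they differ by a factor of at most $O(\log\log n)$. Our algorithm does not close this gap, because it maintains a pool for every pair of points. Can many points force a larger ratio than three?

Second, the constant in Theorem 4 grows rapidly with $k$. Does the promise of an optimal predictor allow deterministic consistency $o(h)$, independently of both $k$ and $n$?
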